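# A Short Proof of the Relative-Budget Theorem for Reinforcement Learning with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

What a language model can learn from verified rollouts depends on how its token budget $H$ compares with the time $T$ it needs to reach a solution. The main theorem of Wachi et al. (2026) expresses this through the relative budget $\xi=H/\mathbb E[T]$. It bounds the sub-optimality of reinforcement learning (RL) in terms of an anti-concentration coefficient, and it finds the order of that coefficient for deficient, balanced and ample budgets. We give a short, self-contained proof. All three regimes follow from one application of Markov's inequality to the capped solution time, and the RL bound is proved directly. The proof gives explicit constants, dispenses with several hypotheses, and yields one estimate valid at every relative budget.

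## 1. Introduction

RL with verifiable rewards improves a model by exploiting its better-than-average rollouts. Setlur et al. (2025) showed that the frequency of such rollouts, called the anti-concentration coefficient, controls the error of a pessimistic learner. Wachi et al. (2026, Theorem 5.2) then determined how this frequency depends on the relative budget.

Their proof imports the learning guarantee. It expands the reward moments in terms of the moments of $T$ conditioned on success, and it analyzes the resulting threshold separately in each regime (their Lemmas 5.1 and D.1 and Propositions D.2–D.4). This involves comparing conditional with unconditional variances and showing that a conditional mean converges.

These computations can be avoided. If a fraction $p$ of the rollouts take at least $s\le H$ tokens, then the average rollout loses at least $ps$ in reward. Every rollout that finishes by time $ps/2$ therefore beats the average by at least $ps/2$. This observation gives the following results.

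**One argument for three regimes** (Lemma 5.1 and Theorem 5.2). Each regime is a choice of $s$ and $p$:

- **Deficient** ($\xi\to0$): take $s=H$ and $p=1/2$.
- **Balanced** ($\xi=\Theta(1)$): take $s=H$, and let $p$ be the assumed lower bound on the failure probability.
- **Ample** ($\xi\to\infty$): take $s$ to be a fixed fraction of $\mathbb E[T]$, and $p=1/2$.

**A self-contained RL guarantee** (Theorem 5.2). The sub-optimality bound is proved in three short steps, without the trust-region condition of the original statement.

**Integer solution times** (Proposition 5.4). Read literally, the original left-tail assumption cannot hold for integer-valued $T$. Besides proving the theorem under that assumption, we prove it under a version that token counts can satisfy.

## 2. Related Work

**Relative budgets.** The framework, the assumptions and the theorem are due to Wachi et al. (2026), as is the idea of viewing high reward as a left-tail event of $T$. What is new here is the way that event is bounded. We know of no other proof of their theorem. Their results on online RL and supervised fine-tuning are separate and are not treated here.

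**Pessimism and coverage.** The learner comes from Setlur et al. (2025, Theorem 5.7). So does the plan of its analysis, which conditions the base policy on high reward and then changes measure. Appendix A.3 is a condensed version of that plan, built from standard tools:

- the Cauchy–Schwarz bound of Chapman and Robbins (1951);
- a union bound over a finite class (Blumer et al., 1987);
- pessimism under single-policy coverage (Jin et al., 2021; Rashidinejad et al., 2021).

Huang et al. (2026) and Zhang and Zhang (2026) study coverage for other post-training algorithms. No result from these papers is assumed below.

## 3. Preliminaries and Problem Statement

### 3.1 Reasoning as a Markov Decision Process

A problem $x\in\mathcal X$ is drawn from $\rho$, and a policy extends it one token at a time to a trace $\tau$ of length $H$. The state records the whole prefix, so every conditional law $\pi(\tau\mid x)$ is realized by a policy. Each member $r'$ of a finite reward class $\mathcal R$ assigns a return $R_{r'}(\tau)\in[0,H]$. The true reward $r$ lies in $\mathcal R$, and its return $R=R_r$ is observed without noise.

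**Notations.** We write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation under the base policy $\pi_b(\cdot\mid x)$. The mean and standard deviation of $R$ under this law are $m_x$ and $\sigma_x$. Logarithms are natural, and $(u)_+=\max\{u,0\}$.

### 3.2 Sub-optimality Gap in RL

The divergence $\chi^2_x(\pi)$ equals $\mathbb E_x[(\pi/\pi_b-1)^2]$ if $\pi(\cdot\mid x)\ll\pi_b(\cdot\mid x)$, and is infinite otherwise. The comparator $\bar\pi_\kappa$ maximizes expected return subject to $\mathbb E_{x\sim\rho}[\chi_x^2(\pi)]\le\kappa$. Put $\kappa_x=\chi_x^2(\bar\pi_\kappa)$.

**Definition 3.1 (Anti-concentration).** For $\kappa>0$, let
$$c_x(\kappa)=\mathbb P_x\bigl[R\ge m_x+\sigma_x\sqrt\kappa\,\bigr].$$

**The learner.** Given a problem distribution $\nu$, write
$$J_{r'}(\pi)=\mathbb E_{x\sim\nu,\,\tau\sim\pi(\cdot\mid x)}[R_{r'}(\tau)],\qquad \ell_{r'}=|R_{r'}-R|/H\in[0,1].$$
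The learner observes the returns of $n$ independent traces $\tau_i\sim\pi_b(\cdot\mid x_i)$ with $x_i\sim\nu$. For a tolerance $\gamma\ge0$, it retains a set $\hat{\mathcal R}$ of rewards that fit the data:
$$r\in\hat{\mathcal R}\subseteq\Bigl\{r'\in\mathcal R:\ \sum_{i=1}^n\ell_{r'}(\tau_i)\le\gamma n\Bigr\}.\tag{1}$$
It then returns a pessimistic policy
$$\hat\pi_n^{\rm RL}\in\arg\max_\pi\ \min_{r'\in\hat{\mathcal R}}J_{r'}(\pi).\tag{2}$$

Condition (1) covers the rule of Setlur et al. (2025) that keeps all rewards with empirical $0/1$ loss at most $\gamma$, since that loss dominates $\ell_{r'}$. For integer returns it also covers squared loss with tolerance up to $H\gamma$. The tolerance of interest is $\gamma=\mathcal O(\log(|\mathcal R|/\delta)/n)$, where $\delta$ is the failure probability. The choice $\gamma=0$ is allowed.

## 4. The Relative Budget Framework

### 4.1 Time to a Correct Solution

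Let $T>0$ be the time at which the base policy, run without a budget, first reaches a correct solution. Set $\mu_x=\mathbb E_x[T]$ and $q_x=\mathbb P_x[T\le H]$. As in the original theorem, only problems with $\mu_x<\infty$ are considered. The return is
$$R=(L-T)_+=L-\min\{T,L\}.\tag{3}$$
Here $L=H+1$ when $T$ counts tokens, and $L=H$ in the continuous relaxation that Wachi et al. use for their gamma model. In both cases $0\le R\le H$, and $R=0$ whenever $T>H$.

### 4.2 Relative Budget and Assumptions

**Definition 4.1 (Relative budget).** Let $\xi_x=H/\mu_x$. For $\xi>0$, define
$$\mathcal X(\xi)=\{x:\xi/2\le\xi_x\le2\xi\},\qquad c_0(\xi;\kappa)=\inf_{x\in\mathcal X(\xi)}c_x(\kappa).$$
Only nonempty slices $\mathcal X(\xi)$ are considered.

We keep the following parts of the three assumptions of Wachi et al. No constant depends on $x$ or $H$.

**Assumption 4.2 (Second moment).** There is $M\ge1$ with $\mathbb E_x[T^2]\le M\mu_x^2$ for all $x$.

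This is the upper half of their condition $\operatorname{Var}_x(T)=\Theta(\mu_x^2)$.

**Assumption 4.3 (Left tail).** There are $z_0\in(0,1]$, $c_\pm>0$, $D\ge1$ and a nondecreasing function $f:[0,z_0]\to[0,1]$, not identically zero, with $f(0)=0$ and $f(z/2)\ge f(z)/D$, such that for all $x$,
$$c_-f(t/\mu_x)\le\mathbb P_x[T\le t]\le c_+f(t/\mu_x)\qquad(0\le t\le z_0\mu_x).\tag{4}$$

Extend $f$ by setting $f(z)=f(z_0)$ for $z>z_0$. Repeated halving and monotonicity show that $f(z)>0$ for all $z>0$. Also $f(z)\to0$ as $z\downarrow0$, because $c_-f(z)\le\mathbb P_x[T\le z\mu_x]\to0$ for any fixed $x$. We may therefore fix $z_*\in(0,z_0]$ with
$$c_+f(z_*)\le1/2.$$

**Assumption 4.4 (Failure at balanced budgets).** For fixed $0<\xi_{\min}<\xi_{\max}<\infty$, there is $q_{\min}\in(0,1/2)$ such that $q_x\le1-q_{\min}$ whenever $\xi_x\in[\xi_{\min}/2,\,2\xi_{\max}]$.

This window covers exactly the balanced slices, and it is the one Wachi et al. use in their Proposition D.3. We do not need their lower bounds on $q_x$ and on the conditional variance.

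## 5. Sub-optimality Gap of RL Across Relative Budget Regimes

### 5.1 Anti-Concentration Bounds

The following lemma formalizes the observation from the introduction. For the main theorem it is applied with $W=T$.

**Lemma 5.1 (Anti-concentration from slow rollouts).** *Fix $x$, and suppose that $R=(L-W)_+$ for a random variable $W\ge0$. If $0<s\le L$ and $p>0$ satisfy*
$$\mathbb P_x[W\ge s]\ge p\qquad\text{and}\qquad\sigma_x\sqrt\kappa\le ps/2,$$
*then $c_x(\kappa)\ge\mathbb P_x[W\le ps/2]$.*

The proof is in Appendix A.1.

As in the original proof, the learner is applied to the slice. Thus, for a slice of positive mass, we take $\nu=\rho(\cdot\mid\mathcal X(\xi))$ and write $J_\xi=J_r$.

**Theorem 5.2 (Relative-budget theorem, with explicit constants).** *Let $\xi,\kappa>0$ and $\delta\in(0,1)$. If $\kappa_x\le\kappa$ on $\mathcal X(\xi)$, then with probability at least $1-\delta$,*
$$J_\xi(\bar\pi_\kappa)-J_\xi(\hat\pi_n^{\rm RL})\le\frac{2H}{c_0(\xi;\kappa)}\Bigl(\gamma+\frac{\log(|\mathcal R|/\delta)}{n}\Bigr).\tag{5}$$
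*Under Assumptions 4.2 and 4.3, the coefficient behaves as follows.*

1. *(Deficient) For every $\kappa>0$ and all sufficiently small $\xi$,*
$$c_-D^{-3}f(\xi)\le c_0(\xi;\kappa)\le c_+Df(\xi).$$
2. *(Balanced) If Assumption 4.4 holds, $\kappa\le(q_{\min}/2)^2$ and $\xi\in[\xi_{\min},\xi_{\max}]$, then*
$$0<c_-f(q_{\min}\xi_{\min}/4)\le c_0(\xi;\kappa)\le1.$$
3. *(Ample) Let $\bar\kappa=z_*^2/(16M)\in(0,1)$. If $\kappa\le\bar\kappa$ and $\xi\ge2$, then*
$$0<c_-f(z_*/4)\le c_0(\xi;\kappa)\le1.$$

The proof is in Appendices A.2 and A.3. For $\gamma=\mathcal O(\log(|\mathcal R|/\delta)/n)$, the right side of (5) is $\mathcal O\bigl(H\log(|\mathcal R|/\delta)/(c_0n)\bigr)$. The three items give the orders $\Theta(f(\xi))$, $\Theta(1)$ and $\Theta(1)$. These are all the conclusions of Wachi et al. (2026, Theorem 5.2), with the same ranges of $\kappa$. Their trust-region hypothesis $\sqrt{\kappa_x}\,m_x\le\sigma_x$ is not used.

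**Remark 5.3 (One estimate for all budgets).** For $\kappa\le\bar\kappa$, the same proof gives $c_0(\xi;\kappa)=\Theta\bigl(f(\min\{\xi,z_0\})\bigr)$ uniformly over all $\xi>0$, without Assumption 4.4. See the end of Appendix A.2.

### 5.2 Integer Solution Times

Inequality (4) forces $\mathbb P_x[T\le t]>0$ for every real $t>0$. The gamma model has this property, but an integer $T\ge1$ does not. For token counts, it is natural to impose (4) at integer times only.

**Proposition 5.4 (Token-count version).** *Let $T$ be integer-valued, and require (4) only for integers $t$. Suppose that $f(z)\to0$ as $z\downarrow0$, and that $\mu_x\ge1/z_*$ for all $x$. Then Theorem 5.2 holds with $c_-$ and $z_*$ replaced by $c_-/D$ and $z_*/2$.*

For example, geometric solution times with mean at least $2$ qualify, with $f(z)=z$, $z_0=c_+=1$ and $c_-=z_*=1/2$. Appendix B gives the proof and shows that neither side condition can simply be removed.

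## 6. Conclusion and Future Work

The three regimes of the relative-budget theorem have a common cause. A constant fraction of slow rollouts lowers the mean reward, so rollouts that are faster by a constant factor exceed the anti-concentration threshold. Markov's inequality and two second-moment bounds make this precise. We have not addressed whether the factor $1/c_0$ in (5) is necessary for every learner.

## A. Proofs from Section 5.1

### A.1 Proof of Lemma 5.1

Let $Y=\min\{W,L\}=L-R$. Since $s\le L$, Markov's inequality gives $\mathbb E_x[Y]\ge s\,\mathbb P_x[W\ge s]\ge ps$. Hence, on the event $W\le ps/2$,
$$R-m_x=\mathbb E_x[Y]-Y\ge ps/2\ge\sigma_x\sqrt\kappa.\qquad\blacksquare$$

### A.2 Proof of Theorem 5.2: The Three Regimes

Fix $x\in\mathcal X(\xi)$. By (3), $\sigma_x^2$ is the variance of both $R$ and $\min\{T,L\}$. Bounding each variance by the second moment gives
$$\sigma_x\le H\sqrt{q_x}\le H,\qquad\sigma_x\le\sqrt M\,\mu_x.\tag{6}$$
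From (4), monotonicity and the choice of $z_*$, we have
$$\mathbb P_x[T\le z\mu_x]\ge c_-f(z)\quad\text{for all }z>0,\tag{7a}$$
$$q_x\le c_+f(\xi_x)\quad\text{if }\xi_x\le z_0,\tag{7b}$$
$$\mathbb P_x[T\ge z_*\mu_x]\ge1/2.\tag{7c}$$
Note also that $\mathbb P_x[T\ge H]\ge1-q_x$.

**Deficient regime.** Take $\xi$ so small that $2\xi\le z_*$ and $\kappa c_+f(2\xi)\le1/16$. Then (7b) gives $q_x\le c_+f(2\xi)\le1/2$, and (6) gives $\sigma_x\sqrt\kappa\le H/4$. Lemma 5.1 with $s=H$ and $p=1/2$, followed by (7a), yields
$$c_x(\kappa)\ge\mathbb P_x[T\le H/4]\ge c_-f(\xi/8)\ge c_-D^{-3}f(\xi).$$
This also shows that $m_x>0$. The event defining $c_x(\kappa)$ therefore forces $R>0$, so $c_x(\kappa)\le q_x\le c_+Df(\xi)$.

**Balanced regime.** Here $1-q_x\ge q_{\min}$, and (6) gives $\sigma_x\sqrt\kappa\le q_{\min}H/2$. Lemma 5.1 with $s=H$ and $p=q_{\min}$ yields
$$c_x(\kappa)\ge\mathbb P_x[T\le q_{\min}H/2]\ge c_-f(q_{\min}\xi_{\min}/4).$$

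**Ample regime.** Take $s=\min\{H,z_*\mu_x\}$ and $p=1/2$, as (7c) permits. Since $\sqrt M/z_*\ge1$, (6) gives $\sigma_x\le s\sqrt M/z_*$. Thus $\sigma_x\sqrt\kappa\le s/4$ for $\kappa\le\bar\kappa$, and Lemma 5.1 yields
$$c_x(\kappa)\ge\mathbb P_x[T\le s/4]\ge c_-f\bigl(\min\{\xi/2,z_*\}/4\bigr).\tag{8}$$
For $\xi\ge2$, the right side is $c_-f(z_*/4)$.

Taking the infimum over $x\in\mathcal X(\xi)$ and using $c_x(\kappa)\le1$ proves items 1–3. $\blacksquare$

For Remark 5.3, fix $\xi_1>0$ satisfying the two smallness conditions of the deficient regime with $\kappa=1$. Item 1 then covers all $\xi\le\xi_1$ and $\kappa\le\bar\kappa$. Inequality (8) holds for every $\xi$, so for $\xi>\xi_1$ both $c_0(\xi;\kappa)$ and $f(\xi)$ lie between a positive constant and $1$.

### A.3 Proof of Theorem 5.2: The Sub-optimality Gap

Write $c_0=c_0(\xi;\kappa)$ and $\varepsilon=2\gamma+2\log(|\mathcal R|/\delta)/n$. We may assume $c_0>0$, since otherwise the right side of (5) is infinite.

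**A covered policy matches the comparator.** Let $\pi^+(\cdot\mid x)$ be $\pi_b(\cdot\mid x)$ conditioned on $R\ge m_x+\sigma_x\sqrt\kappa$. On the slice, $\pi^+\le\pi_b/c_0$. By Cauchy–Schwarz and $\kappa_x\le\kappa$,
$$\mathbb E_{\bar\pi_\kappa(\cdot\mid x)}[R]=m_x+\mathbb E_x\Bigl[\Bigl(\frac{\bar\pi_\kappa}{\pi_b}-1\Bigr)(R-m_x)\Bigr]\le m_x+\sigma_x\sqrt\kappa\le\mathbb E_{\pi^+(\cdot\mid x)}[R].$$
Hence $J_\xi(\bar\pi_\kappa)\le J_\xi(\pi^+)$.

**Retained rewards are accurate.** Suppose that $\mathbb E_{\nu,\pi_b}[\ell_{r'}]>\varepsilon$. Since $2^{-u}\le1-u/2$ on $[0,1]$, Markov's inequality and independence give
$$\mathbb P\Bigl[\sum_i\ell_{r'}(\tau_i)\le\gamma n\Bigr]\le2^{\gamma n}\bigl(\mathbb E_{\nu,\pi_b}[2^{-\ell_{r'}}]\bigr)^n\le e^{\gamma n-\varepsilon n/2}=\frac{\delta}{|\mathcal R|}.$$
By (1) and a union bound, with probability at least $1-\delta$ every $r'\in\hat{\mathcal R}$ has $\mathbb E_{\nu,\pi_b}[\ell_{r'}]\le\varepsilon$. Because $\pi^+\le\pi_b/c_0$, each such $r'$ satisfies $J_{r'}(\pi^+)\ge J_\xi(\pi^+)-H\varepsilon/c_0$.

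**Pessimism.** On that event, using first $r\in\hat{\mathcal R}$ and then (2),
$$J_\xi(\hat\pi_n^{\rm RL})\ge\min_{r'\in\hat{\mathcal R}}J_{r'}(\hat\pi_n^{\rm RL})\ge\min_{r'\in\hat{\mathcal R}}J_{r'}(\pi^+)\ge J_\xi(\bar\pi_\kappa)-\frac{H\varepsilon}{c_0}.$$
This is (5), and the proof of Theorem 5.2 is complete. $\blacksquare$

## B. Proofs from Section 5.2

This appendix is not needed for Theorem 5.2.

### B.1 Proof of Proposition 5.4

Put $W=T-1$, so that $R=(H-W)_+$ and $\mathbb P_x[W\ge H]=1-q_x$. We repeat Appendix A.2, applying Lemma 5.1 to $W$ with $L=H$. The bounds (5) and (6) do not use (4), and (7b) still holds because $H$ is an integer. It remains to check (7a) and (7c) for $W$ with the new constants.

For (7a), let $y=\min\{z,z_0\}/2$ and $k=\lceil y\mu_x\rceil$. Then $k\le\max\{1,2y\mu_x\}\le z_0\mu_x$ and $k-1\le z\mu_x$. Therefore
$$\mathbb P_x[W\le z\mu_x]\ge\mathbb P_x[T\le k]\ge c_-f(y)\ge(c_-/D)f(z).$$

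For (7c), let $k=\lfloor z_*\mu_x\rfloor$. Since $z_*\mu_x\ge1$, we have $k\ge z_*\mu_x/2$. Therefore
$$\mathbb P_x[W\ge z_*\mu_x/2]\ge\mathbb P_x[T>k]\ge1-c_+f(z_*)\ge1/2.\qquad\blacksquare$$

### B.2 Why the Side Conditions Are Needed

**The limit of $f$.** For $N\ge2$, let $T$ be uniform on $\{1,2N-1\}$. Then $\mu_x=N$, and (4) holds at integers with $z_0=1$, $c_\pm=1/2$ and $f=1$ on $(0,1]$. For $N>H$, the return is uniform on $\{0,H\}$, so $c_x(\kappa)=0$ for every $\kappa>1$. The deficient estimate thus fails as $N\to\infty$.

**The lower bound on $\mu_x$.** For $N\ge2$, let $T=1+N$ with probability $N^{-2}$, and $T=1$ otherwise. Then $\mu_x=1+1/N$ and $\operatorname{Var}_x(T)=1-N^{-2}$. With $z_0=1/2$, no positive integer lies in the range of (4). For $H\ge N$, we have $R-m_x\le1/N$ and $\sigma_x^2=1-N^{-2}$. So for any fixed $\kappa>0$, $c_x(\kappa)=0$ once $N$ is large, and the ample estimate fails.
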